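# The Sum Capacity of the Equal-Power Gaussian K-Way Relay Channel with Feedback and a Noiseless Downlink

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Gaussian multi-way relay channel with $K\ge3$ users and circular message exchange is considered, where the users may adapt their inputs to their received signals. For equal user powers and a noiseless downlink, we determine the sum capacity exactly at every signal-to-noise ratio (SNR). It is achieved by instantaneous amplify-and-forward relaying and meets the cut-set bound from an explicit threshold on, which is $-1.43$ dB for three users. Linear feedback codes are optimal up to this threshold and strictly suboptimal beyond it. For three users with unequal powers whose square roots satisfy the strict triangle inequalities, we find the equal-rate capacity above a finite SNR. With a noisy downlink, the same expressions bound every relaying scheme and are approached by amplify-and-forward as the relay power grows.

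## I. INTRODUCTION

In the multi-way relay channel (MWRC), several users without direct links exchange messages through a relay. Every transmitter is also a receiver, so feedback is always present. Matthiesen and Jorswieck [1] studied three users with circular message exchange and an instantaneous relay, in particular amplify-and-forward (AF). They derived a Han-Kobayashi region for restricted encoders, which ignore the feedback, and asked how much is gained by using it. We answer this question exactly for the Gaussian channel with equal user powers and a noiseless downlink. This is the limiting case of a powerful relay.

For restricted encoders, Gündüz et al. [2] approximated the symmetric exchange capacity within a constant gap. Ong, Kellett, and Johnson [3] allowed feedback and found the equal-rate capacity for full data exchange when the relay is weak enough. The downlink is then the bottleneck and feedback is not needed. Their bounds do not meet for a strong relay. Feedback is also useless in the Gaussian two-way channel [4]. For three-way channels, exact results exist for finite-field and phase-fading models [5], and constant-gap results for the Gaussian model [6].

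The closest results concern the multiple-access channel (MAC) with feedback. Kramer [8] extended Ozarow's linear code [7] to $K$ users. Sula, Gastpar, and Kramer [9] proved it sum-rate optimal for equal powers, using dependence balance [10] and the doubling argument of [11]. Up to our threshold, the MWRC turns out to have the same sum capacity as this MAC, and our converse follows their method.

The main contribution is the regime above the threshold. There, Kramer's code correlates the inputs so strongly that each user can predict much of the received signal from its own input. We let each user superimpose many message layers. After every feedback step, the users decode and remove one layer of all other users. This lowers the correlation by an adjustable amount, and the cut-set bound is met with equality. The resulting sum rate exceeds what the relay itself could decode. Decoding other users' messages from feedback goes back to Cover and Leung [12], and was combined with linear feedback for the two-user MAC in [13].

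Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $\mathbf 1$ is the all-ones vector. Otherwise we follow the notation of [14].

## II. SYSTEM MODEL

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge3$, and let node $0$ be the relay. All nodes are full-duplex, and
$$Y_0=\sum_{k\in\mathcal K}X_k+Z_0,\qquad Y_k=X_0+Z_k,\quad k\in\mathcal K .$$
The noises $Z_0\sim\mathcal N(0,1)$ and $Z_k\sim\mathcal N(0,N)$ are independent across nodes and time. Node $k$ satisfies $\frac1n\sum_{i=1}^n\mathbb E X_{ki}^2\le P_k$, where $P_k>0$.

The messages $M_k$ are independent and uniform, with rates $R_k$. User $k$ sends $x_{ki}(M_k,Y_k^{i-1})$. In the *circular exchange*, user $k+1$ (modulo $K$) estimates $M_k$ from $(M_{k+1},Y_{k+1}^n)$. In the *full exchange*, every user estimates every message. The capacity region is the closure of the set of rate tuples achievable with vanishing average error probability. We write $R_\Sigma=\sum_kR_k$ and $R_{-k}=R_\Sigma-R_k$.

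An *arbitrary relay* sends any function $x_{0i}(Y_0^i)$. The AF relay sends $X_{0i}=\alpha Y_{0i}$ with
$$\alpha^2=\frac{P_0}{1+(\sum_{k\in\mathcal K}\sqrt{P_k})^2},$$
which meets its power constraint. If $N=0$, AF gives every user the common output $Y_0$. In this case, a *linear feedback code* (cf. [15]) has the form
$$X_k^n=V_k+G_kY_0^n, \tag{1}$$
where $V_k\in\mathbb R^n$ is any function of $M_k$ and $G_k$ is a fixed strictly lower triangular matrix.

Our capacity upper bounds hold for the circular exchange and an arbitrary relay. Our codes use AF and accomplish the full exchange. The capacity results therefore hold for both exchanges and both relay classes.

## III. MAIN RESULTS & PROOFS

Let $P_1=\dots=P_K=P$, and consider the inequality
$$(1+K\lambda P)^{K-1}\le\bigl(1+\lambda(K-\lambda)P\bigr)^K,\qquad 0\le\lambda\le K. \tag{2}$$
We show in Section III-A that it holds exactly on an interval $[0,\varphi]$ with $1<\varphi<K$, and strictly in its interior. The number $\varphi=\varphi(P)$ is the one appearing in [8], [9].

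The function $K\log(1+x)-(K-1)\log(1+2x)$ vanishes at $0$, decreases until $x=(K-2)/2$, and then increases to infinity. Let $x_K$ be its positive root, and put $P^*=4x_K/K^2$. Inserting $\lambda=K/2$ in (2) shows that $\varphi\le K/2$ if and only if $P\le P^*$, with equality at $P^*$.

*Theorem 1:* Let $N=0$ and $P_1=\dots=P_K=P$. For every $P>0$, the sum capacity is
$$C_\Sigma=\frac K{K-1}\,\mathsf C\bigl(\lambda^*(K-\lambda^*)P\bigr),\qquad \lambda^*=\min\{\varphi,K/2\}.$$
It is attained at equal rates. Equivalently,
$$C_\Sigma=\begin{cases}\mathsf C(K\varphi P),&P\le P^*,\\[2pt] \dfrac K{K-1}\,\mathsf C(K^2P/4),&P\ge P^*.\end{cases}$$

*Corollary 1 (Noisy downlink):* Let $N>0$ and $P_1=\dots=P_K=P$. No relay achieves a sum rate above $C_\Sigma$. The sum capacity with AF tends to $C_\Sigma$ as $P_0/N\to\infty$.

*Theorem 2:* In the setting of Theorem 1, the supremum of the sum rates of linear feedback codes equals $C_\Sigma$ if and only if $P\le P^*$.

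The proofs use two lemmas. The first contains the coding scheme and allows unequal powers.

*Lemma 1:* For $k\in\mathcal K$, let $d_k>0$ and $b_k\in\mathbb C$ with $|b_k|<1$. Define
$$J_{jk}=d_j\delta_{jk}+\frac{\bar b_jb_k}{1-\bar b_jb_k},\qquad \Gamma=J^{-1},\qquad v_k=\mathbf 1^T\Gamma\mathbf 1-\frac{|(\Gamma\mathbf 1)_k|^2}{\Gamma_{kk}}. \tag{3}$$
Suppose that $\Gamma_{kk}\le P_k$ and $R_{-k}\le\mathsf C(v_k)$ for all $k$, and that one of the following holds:

(a) $P_k$, $v_k$, and $R_k$ do not depend on $k\in\mathcal K$.

(b) $K=3$ and, for all $k$,
$$R_k\le\mathsf C\!\left(\frac{(1-|b_k|^2)/d_k}{1+\sum_j|b_j|^2/d_j}\right).$$

Then, for every $\delta\in(0,1)$, the rates $(1-\delta)R_k$ are achievable for the full exchange with AF, provided that $N/P_0$ is zero or sufficiently small.

*Proof:* We combine two real symbols into the complex symbol $(x+\mathrm ix')/\sqrt2$. The uplink then has noise $\mathcal{CN}(0,1)$ and power constraints $P_k$. First let $N=0$.

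*Test variables:* Fix $T$. Take independent variables
$$U_{kt}\sim\mathcal{CN}\bigl(0,(1-|b_k|^2)/d_k\bigr),\quad 1\le t\le T,\qquad V_{k,T+1}\sim\mathcal{CN}(0,1/d_k),$$
and define backwards
$$V_{kt}=U_{kt}+b_kV_{k,t+1}.$$
Let $W_k$ collect all these variables of user $k$. Let $U_t$ and $V_t$ be the vectors formed over the users. Then $V_t$ is independent of $U^{t-1}$ and has inverse covariance matrix $D=\operatorname{diag}(d_k)$. With $Z_t$ the uplink noise in step $t$, put
$$\tilde Y_t=\mathbf 1^TV_t+Z_t,\qquad \Pi_t=(\tilde Y^{t-1},U^{t-1}),\qquad X_t=V_t-\mathbb E[V_t\mid\Pi_t]. \tag{4}$$
The channel output for input $X_t$ is $\tilde Y_t-\mathbf 1^T\mathbb E[V_t|\Pi_t]$. By induction, a user who knows $U^{t-1}$ obtains $\tilde Y^t$ from its first $t$ outputs. In particular, $X_{kt}$ is a linear function of $W_k$, $U^{t-1}$, and the past outputs.

After the contribution of $U^{t-1}$ is removed, $\tilde Y_{t-s}$ becomes $\sum_kb_k^sV_{kt}+Z_{t-s}$. Hence $X_t$ is Gaussian, is independent of $\Pi_t$, and has inverse covariance matrix $J_t$ with
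$$(J_t)_{jk}=d_j\delta_{jk}+\sum_{s=1}^{t-1}(\bar b_jb_k)^s .$$
Thus $D\preceq J_t\to J$ and $\mathbb E|X_{kt}|^2\to\Gamma_{kk}$.

*Layer rates:* For $\mathcal S\subseteq\mathcal K\setminus\{k\}$, define
$$I_t(k,\mathcal S)=I\bigl(U_{\mathcal S,t};\tilde Y^t\,\big|\,U_{\mathcal S^c,t},U^{t-1},W_k\bigr).$$
This does not depend on $T\ge t$. We claim that
$$I_t(k,\mathcal K\setminus\{k\})\to\log(1+v_k). \tag{5}$$
Let $[-k]$ denote deletion of row and column $k$. The sequence
$$\ell_t=I(V_t;\tilde Y^{t-1}|U^{t-1},W_k)=\log\det J_t[-k]-\log\det D[-k]$$
converges. Given $U^{t-1}$, the sequence $\tilde Y^t$ depends on $(U_t,V_{t+1})$ only through $V_t$. Expanding $I(U_t,V_{t+1};\tilde Y^t|U^{t-1},W_k)$ in two ways gives
$$I_t(k,\mathcal K\setminus\{k\})+\ell_{t+1}=\ell_t+I(V_t;\tilde Y_t|\Pi_t,W_k).$$
Given $(\Pi_t,V_{kt})$, the rest of $W_k$ is independent of $V_t$. The last term is therefore $\log(1+\operatorname{Var}(\mathbf 1^TX_t|X_{kt}))$, and (5) follows.

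Put $\rho_k=2(1-\delta/3)R_k$. We need a $t_0$ such that
$$\sum_{j\in\mathcal S}\rho_j<I_t(k,\mathcal S)\qquad\text{for } t\ge t_0,\ k\in\mathcal K,\ \emptyset\ne\mathcal S\subseteq\mathcal K\setminus\{k\}. \tag{6}$$
For $|\mathcal S|=K-1$, this follows from (5). In case (b), only singletons remain. Keeping only $\tilde Y_t$ in $I_t(k,\{j\})$ shows that this quantity is at least twice the bound on $R_j$ in (b).

In case (a), run $K!$ independent copies of the test variables in parallel, one for each assignment of the pairs $(b_k,d_k)$ to the users, and code across the copies. This replaces $I_t(k,\mathcal S)$ by its average over all assignments, which depends only on $|\mathcal S|$. Since the inputs $U_{jt}$ are independent, the average is submodular in $\mathcal S$ and vanishes at $\emptyset$. It is thus concave in $|\mathcal S|$, so (6) for $|\mathcal S|=K-1$ implies all other cases.

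*Codebook generation:* Each step consists of $m$ complex channel uses. Split $M_k$ into parts $M_{kt}$ of rate $\rho_k$ for $t\ge t_0$ and of rate zero for $t<t_0$. For every $k$ and $t$, generate an independent codebook of sequences $U_{kt}^m(m_{kt})$ from the test distribution. Also generate one sequence $V_{k,T+1}^m$ for each user.

*Encoding:* In step $t$, user $k$ applies (4) to each coordinate, with its decoded values of $U^{t-1}$. After step $T$, the users stay silent for a fraction $\delta/3$ of the total time. A user also falls silent if it would otherwise exceed its total energy budget. We choose $T$ so large that $t_0/T\le\delta/3$ and
$$\frac{1-\delta/3}{T}\sum_{t=1}^T\mathbb E|X_{kt}|^2<P_k. \tag{7}$$

*Decoding:* After step $t$, user $k$ jointly decodes $(M_{jt})_{j\ne k}$. It uses all its outputs so far, its own sequences, and the earlier layers. Later layers of the other users are treated as noise.

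*Analysis of the probability of error:* Suppose that all users are given the correct earlier layers and ignore the energy budget. Averaged over the codebooks, the coordinates are then independent copies of the test variables. Each decoding step is an ordinary MAC decoding problem [14, Ch. 4], and by (6) its error probability vanishes as $m\to\infty$. By (7) and the law of large numbers, so does the probability of exceeding a budget.

The actual system agrees with this one unless one of these finitely many events occurs. Hence good deterministic codebooks exist. Their rates per real channel use are at least $(1-\delta/3)^3R_k\ge(1-\delta)R_k$.

For $N>0$, user $k$ applies the same linear rules to $Y_k/\alpha$. For fixed $T$, the test system is jointly Gaussian. Its input variances and the mutual informations of the decoding steps are continuous in $N/\alpha^2$ at zero, because the conditional output covariances are nonsingular there. The strict inequalities (6) and (7) therefore persist for small $N/P_0$. ∎

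The second lemma is a form of the Gaussian extremality underlying [9]. We prove the version that we need, by the method of [11].

*Lemma 2:* Let $X$ be a random vector in $\mathbb R^K$ with $\mathbb E\|X\|^2\le KP$, and let $Y=\mathbf 1^TX+Z$, where $Z\sim\mathcal N(0,1)$ is independent of $(X,Q)$. Define $\lambda\in[0,K]$ by $I(X;Y|Q)=\mathsf C(K\lambda P)$. Then
$$\frac1K\sum_kI(X;Y|X_k,Q)\le\mathsf C\bigl(\lambda(K-\lambda)P\bigr).$$

*Proof:* For $x\ge0$ and $Ky>4\sinh^2x$, define
$$\psi(x,y)=x+\frac12\log\Bigl(1-\frac{4\sinh^2x}{Ky}\Bigr).$$
Since $\sinh^2(x)/y$ is jointly convex, $\psi$ is jointly concave. Moreover,
$$\psi(\mathsf C(s),y)=\mathsf C\bigl(s-s^2/(Ky)\bigr).$$
With $B=I(X;Y|Q)$, the claimed bound thus equals $\psi(B,KP)$. The case $B=0$ is trivial. For $B>0$, the tangent plane at $(B,KP)$ gives
$$\psi(x,y)\le\gamma+\theta x+\mu y,\qquad \mu>0,$$
with equality at that point. After averaging over $Q$, it suffices to show, for every input law with finite second moments, that
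$$F(X):=\frac1K\sum_kI(X;Y|X_k)-\theta I(X;Y)-\mu\,\mathbb E\|X\|^2\le\gamma .$$

First let $X$ be centered Gaussian. Put $S=\mathbf 1^TX$, $s=\mathbb ES^2$, and $y=\mathbb E\|X\|^2$. If $y>0$, take $c=s/y$. Then $I(X;Y)=\mathsf C(s)$ and
$$\frac1K\sum_kI(X;Y|X_k)\le\mathsf C\Bigl(\frac1K\sum_k\mathbb E(S-cX_k)^2\Bigr)=\psi(\mathsf C(s),y).$$
So $F(X)\le\gamma$. This also holds for $X=0$, because $\psi(0,y)=0$ for all $y>0$ implies $\gamma\ge0$.

For general laws, write
$$F(X)=(1-\theta)I(X;Y)-\frac1K\sum_kI(X_k;Y)-\mu\,\mathbb E\|X\|^2 .$$
Since $\mu>0$, a maximizing sequence has bounded second moments and is tight. On laws with bounded second moments, the mutual information of the scalar Gaussian channel is weakly continuous [16]. The terms $I(X_k;Y)$ and $\mathbb E\|X\|^2$ are weakly lower semicontinuous. Thus $F$ is upper semicontinuous on such sets and has a maximizer $X$, which is necessarily centered.

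Let $(X',Y')$ be an independent copy of $(X,Y)$. Put $X^\pm=(X\pm X')/\sqrt2$ and $Y^\pm=(Y\pm Y')/\sqrt2$. The rotated noises are again independent standard Gaussians, so
$$2I(X;Y)=I(X^+;Y^+)+I(X^-;Y^-|Y^+),$$
$$2I(X;Y|X_k)\le I(X^+;Y^+|X_k^+)+I(X^-;Y^-|X_k^-,Y^+).$$
Hence $2F(X)$ is at most $F(X^+)$ plus the average of $F$ over the conditional laws of $X^-$ given $Y^+$. It follows that $X^+$ is also a maximizer. By iteration, the central limit theorem, and upper semicontinuity, some centered Gaussian law is a maximizer. ∎

### A. Proof of Theorem 1 and Corollary 1

With $x=\mathsf C(K\lambda P)$, inequality (2) reads $K\psi(x,KP)-(K-1)x\ge0$. The left side is concave in $x$ and vanishes at $\lambda=0$. It is positive at $\lambda=1$, because $\mathsf C(s)/s$ is strictly decreasing, and negative at $\lambda=K$. This proves the stated properties of $\varphi$.

*Converse:* Let $N\ge0$ and the relay be arbitrary. Let $M$ collect all messages and $\bar Z$ all downlink noise sequences. The pair $(Y_0^n,\bar Z)$ determines every $Y_j^n$. Starting from $M_k$, one can therefore run decoders $k,k-1,\dots$ in turn and recover all messages. Fano's inequality gives
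$$nR_{-k}\le I(M;Y_0^n|M_k,\bar Z)+o(n). \tag{8}$$

Let $i$ be uniform on $[1:n]$. Put $Q=(i,Y_0^{i-1},\bar Z)$, $X=(X_{ki})_{k\in\mathcal K}$, and $Y=Y_{0i}$. Define $A_k=I(X;Y|X_k,Q)$ and $B=I(X;Y|Q)$. Since $X_k$ is a function of $(M_k,Q)$,
$$I(M;Y_0^n|M_k,\bar Z)\le nA_k,\qquad I(M;Y_0^n|\bar Z)=nB. \tag{9}$$
The messages are independent, so $\sum_kI(M_k;Y_0^n|\bar Z)\le nB$. Together with (9), this yields the dependence balance inequality
$$\sum_kA_k\ge(K-1)B. \tag{10}$$

Write $B=\mathsf C(K\lambda P)$. By Lemma 2 and (10), $\lambda$ satisfies (2). Thus
$$B\le\mathsf C(K\varphi P). \tag{11}$$
Summing (8) over $k$ and using Lemma 2 once more, we obtain
$$(K-1)R_\Sigma\le K\max_{0\le\lambda\le\varphi}\mathsf C\bigl(\lambda(K-\lambda)P\bigr)=(K-1)C_\Sigma .$$

*Achievability:* Fix $\lambda\in(1,\varphi)$. In Lemma 1, take $d_k=d$ and $b_k=\sqrt g\,e^{2\pi\mathrm ik/K}$ with $0<g<1$. Expanding (3) as a geometric series shows that $J$ is circulant. Its eigenvectors are $(e^{-2\pi\mathrm ikl/K})_k$, with eigenvalues
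$$\nu_l=d+\frac{Kg^l}{1-g^K},\qquad l=1,\dots,K .$$
Consequently, $\Gamma\mathbf 1=\nu_K^{-1}\mathbf 1$ and $\Gamma_{kk}=\frac1K\sum_l\nu_l^{-1}$.

Let $g_0=(1+K\lambda P)^{-1/K}$. For $g\in(0,g_0)$, choose
$$d=\frac1{\lambda P}-\frac{Kg^K}{1-g^K}>0,$$
so that $\Gamma\mathbf 1=\lambda P\mathbf 1$. As $g\to0$, we have $\Gamma_{kk}\to\lambda P>P$. As $g\to g_0$, we have $d\to0$ and
$$\Gamma_{kk}\to\frac{\lambda P}K\cdot\frac{1-g_0^K}{1-g_0}=\frac{\lambda^2P^2}{(1+K\lambda P)(1-g_0)} .$$
This limit is less than $P$ if and only if
$$g_0<\frac{1+\lambda(K-\lambda)P}{1+K\lambda P},$$
which is the strict form of (2). Hence some $g\in(0,g_0)$ gives $\Gamma_{kk}=P$. For this choice,
$$v_k=K\lambda P-\lambda^2P .$$
Lemma 1(a) applies with $R_k=\mathsf C(\lambda(K-\lambda)P)/(K-1)$. Letting $\delta\to0$ and $\lambda\uparrow\lambda^*$ proves the theorem and the corollary. ∎

### B. Proof of Theorem 2

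Kramer's code [8, Sec. V], [15] has the form (1). It allows all messages to be decoded from $Y_0^n$ at any sum rate below $\mathsf C(K\varphi P)$. This settles $P\le P^*$.

Let $P>P^*$, and suppose that the sum rates of a sequence of codes (1) tend to $C_\Sigma$ with vanishing error probability. Write $Y=Y_0^n$ and $Z=Z_0^n$. Then
$$\Bigl(I-\sum_jG_j\Bigr)Y=\sum_jV_j+Z .$$
Replace the $V_k$ by independent centered Gaussian vectors with the same covariance matrices, and regard these as the messages. This does not increase the powers and does not decrease the mutual informations in (8). The derivation of (9)–(11) remains valid. With $a_k=\frac1nI(V_1,\dots,V_K;Y|V_k)$, we have
$$\liminf\frac1K\sum_ka_k\ge\mathsf C(K^2P/4). \tag{12}$$
We show that (12) forces the messages to be almost independent given $Y$.

Put $c=K/2$ and $L_k=(I-cG_k)(I-\sum_jG_j)^{-1}$. This matrix is lower triangular with unit diagonal, and
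$$Y-cX_k^n=E_k+H_kV_k,\qquad E_k=L_k\Bigl(\sum_{j\ne k}V_j+Z\Bigr),\qquad H_k=L_k-cI .$$
The two summands are independent. The identity $\sum_k(\mathbf 1^Tx-cx_k)^2=c^2\|x\|^2$ gives
$$\frac1{nK}\sum_k\bigl(\mathbb E\|E_k\|^2+\mathbb E\|H_kV_k\|^2\bigr)\le1+K^2P/4 .$$
Since $\det L_k=1$, we also have $a_k\le\frac12\log(\mathbb E\|E_k\|^2/n)$. By Jensen's inequality and (12),
$$\mathbb E\|H_kV_k\|^2=o(n). \tag{13}$$

Next, $\|L_k\|_F^2\le\mathbb E\|E_k\|^2$, so $\|H_k\|_F^2\le c_1n$ for a constant $c_1$. Also, $|\det H_k|=(c-1)^n\ge2^{-n}$, because $K\ge3$. Suppose that $r$ singular values of $H_k$ lie below $\eta\in(0,1)$. Using $\log x\le x^2$ for the others gives
$$r\le\frac{(c_1+\log2)\,n}{\log(1/\eta)} .$$

Let $\Lambda=\operatorname{Cov}(V_k|Y)=\operatorname{Cov}(X_k^n|Y)$. Then $\operatorname{tr}\Lambda\le nP$, and $\operatorname{tr}(H_k\Lambda H_k^T)=o(n)$ by (13). Apply Hadamard's inequality in a basis of right singular vectors of $H_k$, treating the $r$ small singular values separately. This yields
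$$\log\det(I+\Lambda)\le r\log(1+nP/r)+o(n)/\eta^2,$$
where the first term is zero if $r=0$. Letting $n\to\infty$ and then $\eta\to0$ shows that $\log\det(I+\Lambda)=o(n)$.

Let $\Phi=\operatorname{Cov}(V_k)$, and take inverses on its range. Given $Y$ and all other messages, $V_k$ has inverse covariance matrix $\Phi^{-1}+I\preceq\Lambda^{-1}+I$. Therefore,
$$I\bigl(V_k;(V_j)_{j\ne k}\,\big|\,Y\bigr)\le\tfrac12\log\det(I+\Lambda)=o(n).$$
The chain rule and the independence of the messages now give
$$\sum_ka_k-(K-1)B=\frac1n\sum_kI(V_k;V_1,\dots,V_{k-1}|Y)\to0 .$$
With (11) and (12), it follows that
$$K\,\mathsf C(K^2P/4)\le(K-1)\,\mathsf C(K\varphi P)=K\,\mathsf C\bigl(\varphi(K-\varphi)P\bigr).$$
This is impossible, because $\varphi>K/2$. ∎

## IV. THE 3-WAY RELAY CHANNEL WITH UNEQUAL POWERS

For three users, the scheme gives exact results without symmetry.

*Theorem 3:* Let $K=3$, $N=0$, and $P_k=p_kP$ with fixed $p_k>0$, $k\in\mathcal K$. Let $w_k\in(0,1)$ with $w_1+w_2+w_3=2$. Every achievable rate triple satisfies
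$$\sum_kw_k\bigl(e^{2R_{-k}}-1\bigr)\le\sum_kP_k/w_k. \tag{14}$$
Suppose that the numbers $\sqrt{p_k(1/w_k-1)}$ satisfy the strict triangle inequalities. Then, for all $P$ above a finite threshold depending on the $p_k$ and $w_k$, the capacity region contains the triple defined by
$$R_{-k}=\mathsf C\Bigl(\sum_jP_j/w_j-P_k/w_k^2\Bigr),\qquad k\in\mathcal K. \tag{15}$$
This triple meets (14) with equality.

*Corollary 2 (Equal rates):* Let $K=3$, $N=0$, and $P_k=p_kP$, where the $\sqrt{p_k}$ satisfy the strict triangle inequalities. For all sufficiently large $P$, the equal-rate capacity is
$$\tfrac12\,\mathsf C\Bigl(\tfrac14\bigl(\sqrt{P_1}+\sqrt{P_2}+\sqrt{P_3}\bigr)^2\Bigr).$$

*Proof:* Take $w_k=2\sqrt{p_k}/\sum_j\sqrt{p_j}$. Write the $\sqrt{p_k}$ as $y+z$, $z+x$, $x+y$ with $x,y,z>0$. The numbers $p_k(1/w_k-1)$ are then $x(y+z)$, $y(z+x)$, and $z(x+y)$. They satisfy the strict triangle inequalities, and hence so do their square roots. Now apply (14) and (15). ∎

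*Proof of Theorem 3:* With $S=\mathbf 1^TX$, we have $A_k\le\mathsf C(\mathbb E(S-X_k/w_k)^2)$. Thus (14) follows from (8), (9), and the identity
$$\sum_kw_k(S-X_k/w_k)^2=\sum_kX_k^2/w_k .$$
Substitution shows that (15) gives equality in (14).

For achievability, put $u_k=p_k/w_k$, $q_k=u_k-p_k$, and $s=\sum_ku_k$. Note that $\sum_kq_k/u_k=1$. We construct parameters in (3) with $\Gamma_{kk}=Pp_k$ and $\Gamma\mathbf 1=Pu$. The $v_k$ are then the arguments of $\mathsf C$ in (15).

*Choice of the covariance matrix:* Let $(j,l,k)$ range over the cyclic shifts of $(1,2,3)$. Define real numbers $\sigma_k$ by $\sigma_j+\sigma_l=q_k$, and let $e_2(\sigma)=\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_3\sigma_1$. By the triangle assumption and Heron's formula,
$$4e_2(\sigma)=2(q_1q_2+q_2q_3+q_3q_1)-q_1^2-q_2^2-q_3^2>0 .$$
For small $\varepsilon\ge0$, set $\tau=\sqrt{e_2(\sigma)-\varepsilon}$ and $z_k=\sigma_k+\mathrm i\tau$. Let $G$ be the Hermitian matrix with $G_{kk}=p_k$ and $G_{jl}=z_k$. Then $G\mathbf 1=u$.

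At $\varepsilon=0$, we have $|z_k|^2=q_jq_l$ and $z_1z_2z_3=-q_1q_2q_3$. Hence $G=\operatorname{diag}(u)-\xi\xi^*$ for a vector $\xi$ with $|\xi_k|^2=q_k$. Since $\sum_kq_k/u_k=1$, this matrix is positive semidefinite of rank two. In general,
$$\det G=p_1p_2p_3-\sum_kp_k|z_k|^2+2\operatorname{Re}(z_1z_2z_3)$$
is affine in $\tau^2$ with slope $-s$. So $\det G=\varepsilon s$, and $G$ is positive definite for small $\varepsilon>0$.

Take $\Gamma=PG$ and $J=\Gamma^{-1}$. The cofactor formula gives
$$\kappa_k:=J_{jl}=\frac{\bar z_j\bar z_l-p_kz_k}{P\varepsilon s}=\frac{\varepsilon-u_kz_k}{P\varepsilon s}.$$

*Choice of the $b_k$:* The off-diagonal entries in (3) require
$$\bar b_jb_l=\beta_k:=\kappa_k/(1+\kappa_k).$$
These equations are solvable whenever $\beta_1\beta_2\beta_3$ is real and positive, and then $|b_k|^2=|\beta_j\beta_l/\beta_k|$.

Put $\varepsilon=xP^{-1/3}$, with $x$ in a compact subinterval of $(0,\infty)$. All estimates below are uniform in $x$ as $P\to\infty$. We have $|\kappa_k|=\Theta(P^{-2/3})$. The product $\prod_k(z_k-\varepsilon/u_k)$ has real part $-q_1q_2q_3+o(1)$ and imaginary part
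$$\tau\Bigl(e_2\bigl((\sigma_k-\varepsilon/u_k)_k\bigr)-\tau^2\Bigr)=\frac{\tau\varepsilon^2s}{u_1u_2u_3}.$$
Also, $\sum_k\operatorname{Im}\kappa_k=-\tau/(P\varepsilon)$. Therefore,
$$\arg\prod_k\kappa_k=-\frac{\tau\varepsilon^2s\,(1+o(1))}{\prod_ku_kq_k},\qquad \arg\prod_k(1+\kappa_k)=-\frac{\tau\,(1+o(1))}{P\varepsilon}.$$
Subtracting the second from the first gives
$$\arg(\beta_1\beta_2\beta_3)=\tau P^{-2/3}\Bigl(\frac1x-\frac{x^2s}{\prod_ku_kq_k}+o(1)\Bigr).$$
Choose the interval so that $1/x-x^2s/\prod_ku_kq_k$ has opposite signs at its endpoints. For large $P$, the intermediate value theorem gives an $x$ with $\beta_1\beta_2\beta_3>0$. The resulting $b_k$ satisfy $|b_k|^2=\Theta(P^{-2/3})$.

*Choice of the $d_k$:* The diagonal entries in (3) require $d_k=J_{kk}-|b_k|^2/(1-|b_k|^2)$, and we must check that this is positive. The number $\kappa_j\kappa_l/\bar\kappa_k$ has modulus and argument $O(P^{-2/3})$. Hence
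$$d_k=J_{kk}-\kappa_j\kappa_l/\bar\kappa_k+O(P^{-4/3}).$$
By the cofactor formula for $\Gamma=J^{-1}$,
$$J_{kk}-\frac{\kappa_j\kappa_l}{\bar\kappa_k}=-\frac{P\bar z_k\det J}{\bar\kappa_k}=\frac{\bar z_k}{P(u_k\bar z_k-\varepsilon)} .$$
Thus $d_k=(1+o(1))/(Pu_k)>0$.

Finally, the rates in (15) are $R_k=\frac14\log P+O(1)$, while the bound in Lemma 1(b) is $\frac13\log P+O(1)$. The lemma therefore applies for large $P$, and the theorem follows as $\delta\to0$. ∎

As in Corollary 1, the bound (14) also holds for $N>0$. Under the conditions of Theorem 3, AF approaches the triple (15) as $P_0/N\to\infty$.

## V. DISCUSSION

With equal powers, a noiseless downlink, and restricted encoders, the sum capacity is $\frac K{K-1}\mathsf C((K-1)P)$. The converse is (8) with independent inputs, and Gaussian codebooks with joint decoding achieve it. By Theorem 1, feedback is thus equivalent to multiplying the power by $\lambda^*(K-\lambda^*)/(K-1)$. This factor exceeds one at every SNR and equals $K^2/(4(K-1))$ for all $P\ge P^*$. For the three users of [1],
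$$P^*=\frac{2(1+\sqrt5)}9\approx0.719,$$
and from this power on feedback is worth exactly a factor of $9/8$, or about $0.51$ dB. Memory or processing at the relay adds nothing to the sum capacity.

The scheme forms its correlation from analog feedback, so independent downlink noises are passed back into the inputs. The exact capacity at a finite downlink SNR remains open. So do the complete capacity region and the feedback gain for general discrete memoryless channels.
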